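\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\clip}{\operatorname{clip}_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\title{On Convergence of TDRC with Eligibility Traces:\\
A Direct Proof by Convex Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TD with Regularized Corrections (TDRC) is a gradient temporal-difference
method for off-policy prediction. Jin, White and Wang recently proved that
constrained TDRC($\lambda$) and its Huber variant converge along a single
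Markov trajectory, for state-dependent and history-dependent $\lambda$. Their
argument rests on the weak-convergence theory of stochastic approximation,
the stability of projected ODEs, and the ergodic theory of the state--trace
chain. We give a short, self-contained proof of both theorems that needs none
of these theories and keeps the same stepsizes, parameter ranges and
projection radii. For a convex Lyapunov function that increases outward at
the boundary of the constraint ball, the tangent inequality at the \emph{new}
iterate removes the projection and leaves no second-order term. The noise is
then averaged by the law of large numbers for finite Markov chains. We give
such a function explicitly for each algorithm.
\end{abstract}

\section{Introduction}

Gradient temporal-difference (TD) methods were designed to remain stable when
a value function is learned off-policy with linear features. TDRC
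\citep{ghiassian2020} is one such method, in which the secondary weights are
regularized. \citet{jin2026} analyzed TDRC($\lambda$), its version with
eligibility traces, and introduced a clipped version, TDRC($\lambda$)-Huber,
building on \citet{patterson2023}. Their two main theorems (Sections~4.1
and~5.1 of that paper) say that each algorithm, projected onto a large enough
ball, converges to the TD($\lambda$) fixed point.

Two obstacles account for the length of the existing proof. First, off-policy
traces can have unbounded variance, so the usual second-order expansion of a
Lyapunov function is unavailable. Second, the mean update need not contract
the Euclidean norm, which is the norm used for projection. \citet{jin2026}
deal with these by passing to a projected ODE through
\citet[Theorem~8.2.3]{kushner2003}. They verify the hypotheses of that
theorem for each algorithm, using the ergodic results of \citet{yu2017}, and
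then determine the limit set of each ODE.

We prove both theorems directly in discrete time. The simplifications are the
following.
\begin{enumerate}
\item \textbf{One convergence criterion for both algorithms.}
A convexity inequality, \eqref{eq:onestep} below, overcomes both obstacles at
once. It leads to Lemma~\ref{lem:criterion}, which replaces the
weak-convergence theorem and the projected ODEs.

\item \textbf{Averaging on a finite chain.}
The criterion asks only for estimates in mean. They follow by truncating the
trace, in one argument for both algorithms and both kinds of $\lambda$
(Lemmas~\ref{lem:trace} and~\ref{lem:average}).

\item \textbf{Stability by pointwise inequalities.}
For TDRC($\lambda$), the Hurwitz property is read from the signs in one scalar
identity (Lemma~\ref{lem:hurwitz}). For TDRC($\lambda$)-Huber, the small-gain
condition makes an explicit norm decrease (Lemma~\ref{lem:norm}), so no
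analysis of nonlinear trajectories is needed.
\end{enumerate}

Several ingredients come from earlier work. Truncated traces, the forgetting
estimate and the two-sided stationary trace are due to \citet{yu2012,yu2016}
and \citet{yu2018}. Freezing the iterate over a block of steps is classical
\citep{kushner2003,bhandari2018,srikant2019}, and taking the gradient at the
new iterate is familiar from proximal methods. The closest criterion we know
is that of \citet{haque2024}, who obtain rates from a smooth Lyapunov function
that projection does not increase, with polynomial stepsizes. The almost sure
results of \citet{liu2025} and \citet{mahadevan2026} allow off-policy traces
but concern unprojected recursions. The scalar quadratic in
Lemma~\ref{lem:hurwitz} is from \citet{maei2011} and \citet{ghiassian2020}; we
avoid computing its roots. Building a Lyapunov function by integrating along
a flow goes back at least to \citet{massera1949}. From \citet{jin2026} we take the
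feedback form of the mean update, the quadratic forms that determine the
radii, and the calculation behind the explicit bound on $\beta$.

All of the steps we use are proved here. Apart from elementary analysis and
probability, we assume only the Perron--Frobenius theorem, the solvability of
the Lyapunov equation for a Hurwitz matrix, and the law of large numbers for
finite Markov chains.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:algs} gives
the algorithms and the criterion. Sections~\ref{sec:linear}
and~\ref{sec:huber} treat the two theorems, and Section~\ref{sec:concl}
concludes. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

We set out the model and assumptions, followed by the one fact about traces
that we need. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the
induced matrix norm, and $\kappa(Q)=\lmax(Q)/\lmin(Q)$ for $Q\succ0$. A matrix
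is \emph{Hurwitz} if its eigenvalues have negative real parts, and
\emph{positive stable} if its negative is Hurwitz.

\subsection{Off-policy Evaluation and $\lambda$-Parameters}

Let $P$ and $P^o$ be the target and behavior transition matrices on a finite
set $\mathcal S$, and let $\Gamma$ be the diagonal matrix of discount factors
$\gamma(s)\in[0,1]$. The observed chain $S_n$ moves according to $P^o$, and
$\mathcal F_n$ is the history up to time $n$. Given $\mathcal F_n$ and
$S_{n+1}$, the reward $R_{n+1}$ has mean $r(S_n,S_{n+1})$ and variance bounded
by a constant. The features $\phi(s)\in\mathbb R^d$ form the rows of a matrix
$\Phi$ of rank $d$. Put
\[
\phi_n=\phi(S_n),\qquad \gamma_n=\gamma(S_n),\qquad
\rho_n=P_{S_nS_{n+1}}/P^o_{S_nS_{n+1}},
\]
and let $\phi_{\max}=\max_s|\phi(s)|$ and $\gamma_{\max}=\max_s\gamma(s)$.
A memory state $y_n=f(y_{n-1},S_n)$ takes values in a finite set, and the
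trace obeys
\begin{equation}\label{eq:trace}
e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n,\qquad
\lambda_n=\lambda(y_n,e_{n-1})\in[0,1].
\end{equation}
The next two assumptions are in force throughout.

\begin{assumption}[Policies and traces]\label{as:model}
\textup{(i)} $I-P\Gamma$ is invertible, $P^o$ is irreducible, and $P_{ss'}=0$
whenever $P^o_{ss'}=0$.
\textup{(ii)} The finite chain $X_n=(S_n,y_n)$ has a single recurrent class.
\textup{(iii)} For some norm $|\cdot|_*$ on $\mathbb R^d$, each map
$e\mapsto\lambda(y,e)e$ is $1$-Lipschitz.
\end{assumption}

\begin{assumption}[Stepsizes]\label{as:step}
The stepsizes $\alpha_n>0$ are deterministic, with $\alpha_n\to0$,
$\sum_n\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$.
\end{assumption}

State-dependent $\lambda$ is the case $y_n=S_n$ with $\lambda$ independent of
$e$, and then (ii) and (iii) hold automatically. Both assumptions follow from
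those of \citet{jin2026}. Their further requirement that history-dependent
traces be bounded will not be used.

\subsection{Truncation of the State--Trace Process}

Let $e_n^\ell$ be the value at time $n$ of the recursion \eqref{eq:trace}
restarted from $0$ at time $n-\ell$, along the same path of $X$. It is a
function of $(X_{n-\ell},\dots,X_n)$, so it takes finitely many values. Let
$\xi$ be the stationary distribution of $P^o$, and $\Xi=\operatorname{diag}(\xi)$.

\begin{lemma}[Truncated traces]\label{lem:trace}
The chain $(X_n,e_n)$ has a unique invariant law $\zeta$, and
\begin{equation}\label{eq:moment}
\E_\zeta|e_0|\le\phi_{\max}\,\xi^\top(I-P\Gamma)^{-1}\mathbf 1 .
\end{equation}
Under $\zeta$, and from every fixed initial condition,
$\sup_{n\ge\ell}\E|e_n-e_n^\ell|\to0$ as $\ell\to\infty$.
\end{lemma}

See Appendix~\ref{app:trace} for the proof. We can now define
\[
A=\E_\zeta[\rho_0e_0(\phi_0-\gamma_1\phi_1)^\top],\qquad
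b=\E_\zeta[\rho_0e_0R_1],\qquad
C=\E_\zeta[\phi_0\phi_0^\top]=\Phi^\top\Xi\Phi\succ0 .
\]
In terms of the generalized Bellman operator
$v\mapsto r_\pi^{(\lambda)}+P^{(\lambda)}v$, one has
$A=\Phi^\top\Xi(I-P^{(\lambda)})\Phi$ and $b=\Phi^\top\Xi r_\pi^{(\lambda)}$
\citep[Proposition~2.1]{yu2017}. This identifies $A,b$ with the
$A_\lambda,b_\lambda$ of \citet{jin2026} and plays no part in the proofs. As
in that paper, $A$ is assumed nonsingular.

\section{TDRC($\lambda$), Its Huber Extension, and a Common Criterion}
\label{sec:algs}

We write the two algorithms as one recursion and reduce its convergence to
three inequalities.

\subsection{The Algorithms and Their Mean Update}

Fix $\beta\ge0$, $\eta>0$ and $\tau\in(0,\infty]$, and let
$\clip(t)=\max\{-\tau,\min\{t,\tau\}\}$. For $u=(x,\theta)\in\mathbb R^{2d}$,
put $\delta_n(\theta)=\rho_n(R_{n+1}+\gamma_{n+1}\phi_{n+1}^\top\theta-\phi_n^\top\theta)$ and
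\[
F_n(u)=\begin{pmatrix}
\eta\,[\,e_n\delta_n(\theta)-\phi_n\phi_n^\top x-\beta x\,]\\[1mm]
e_n\delta_n(\theta)-\rho_n(1-\lambda_{n+1})\gamma_{n+1}\phi_{n+1}\clip(e_n^\top x)
\end{pmatrix}.
\]
With $\Pi$ the Euclidean projection onto $B(R)=\{u:|u|\le R\}$, the iterates are
\[
U_{n+1}=\Pi\bigl(U_n+\alpha_nF_n(U_n)\bigr).
\]
This is constrained TDRC($\lambda$) if $\tau=\infty$, and constrained
TDRC($\lambda$)-Huber if $\tau<\infty$. The initial values $X_0$, $e_0$ and
$U_0\in B(R)$ are arbitrary and fixed. The mean update and the target are
\[
\bar F(u)=\E_\zeta F_0(u)=
\begin{pmatrix}\eta\,[\,b-A\theta-(C+\beta I)x\,]\\ b-A\theta-\cH_\tau(x)\end{pmatrix},
\qquad
u^*=\begin{pmatrix}0\\A^{-1}b\end{pmatrix},
\]
where $\cH_\tau(x)=\E_\zeta[\rho_0(1-\lambda_1)\gamma_1\phi_1\clip(e_0^\top x)]$.

\begin{lemma}[Averaging]\label{lem:average}
There is a uniformly integrable sequence $\Lambda_n$ such that, on $B(R)$, the
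map $F_n$ is bounded by $\Lambda_n$ and is $\Lambda_n$-Lipschitz. Moreover,
\[
\varepsilon_J:=\limsup_{n\to\infty}\ \E\sup_{u\in B(R)}
\Bigl|\frac1J\sum_{i=n}^{n+J-1}F_i(u)-\bar F(u)\Bigr|\longrightarrow0
\qquad\text{as }J\to\infty .
\]
\end{lemma}

See Appendix~\ref{app:average} for the proof.

\subsection{A Convex Lyapunov Criterion}

Let $m(k,T)=\max\{m\ge k:\sum_{j=k}^{m-1}\alpha_j\le T\}$.

\begin{lemma}[Convergence criterion]\label{lem:criterion}
Let $V:\mathbb R^{2d}\to\mathbb R$ be convex and continuously differentiable.
Suppose that, for some $a>0$,
\begin{alignat}{2}
V(u)&\ge a|u-u^*|^2 &\qquad&\text{for }|u|\le R,\tag{V1}\\
\ip{\nabla V(u)}{\bar F(u)}&\le-aV(u)&&\text{for }|u|\le R,\tag{V2}\\
\ip{\nabla V(u)}{u}&\ge0&&\text{for }|u|=R.\tag{V3}
\end{alignat}
Then there is a sequence $T_k\to\infty$ for which
\begin{equation}\label{eq:conclusion}
\lim_{k\to\infty}\ \E\max_{k\le i\le m(k,T_k)}|U_i-u^*|^2=0 .
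\end{equation}
\end{lemma}

See Appendix~\ref{app:criterion} for the proof. By Markov's inequality,
\eqref{eq:conclusion} gives, for every $\delta>0$,
\[
\mathbb P\bigl(|U_i-u^*|\ge\delta\text{ for some }i\in[k,m(k,T_k)]\bigr)\to0 .
\]
It also gives $U_n\to u^*$ in probability and in mean. Thus
\eqref{eq:conclusion} contains every conclusion of the two theorems of
\citet{jin2026}, and it remains to find $V$.

\section{Convergence Analysis of TDRC($\lambda$)}\label{sec:linear}

Here $\tau=\infty$. We identify the mean update as a stable affine map, for
which a quadratic $V$ suffices. Let
\[
H=\frac{A+A^\top}2,\qquad
G=\begin{pmatrix}-\eta(C+\beta I)&-\eta A\\A^\top-C&-A\end{pmatrix}.
\]

\begin{lemma}[The linear mean update]\label{lem:hurwitz}
We have $\bar F(u)=G(u-u^*)$. The matrix $G$ is Hurwitz if
\begin{equation}\label{eq:spectral}
\eta>-\lmin(C^{-1}H),\quad\text{and either}\quad H\succeq0\quad\text{or}\quad
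\beta<\frac1{\lmax\bigl(-(AA^\top)^{-1}H\bigr)} .
\end{equation}
\end{lemma}

\begin{theorem}[Constrained TDRC($\lambda$); \citealp{jin2026}]\label{thm:linear}
Assume \eqref{eq:spectral}, or more generally that $G$ is Hurwitz. Let
$P_G\succ0$ solve $G^\top P_G+P_GG=-I$, and let
\[
R>\max\bigl\{|u^*|,\ |P_Gu^*|/\lmin(P_G)\bigr\}.
\]
Then, for every initial condition, \eqref{eq:conclusion} holds for some
$T_k\to\infty$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:linear}.

\section{Convergence Analysis of TDRC($\lambda$)-Huber}\label{sec:huber}

In this section $A$ is positive stable. We state the theorem and then the
norm from which its Lyapunov function is built.

\subsection{Main Convergence Result}

Set
\[
M=\begin{pmatrix}-\eta(C+\beta I)&-\eta A\\0&-A\end{pmatrix},\qquad
\cB=\begin{pmatrix}0\\-I\end{pmatrix},\qquad
\cC=\begin{pmatrix}I&0\end{pmatrix},
\]
\[
L=\E_\zeta\bigl[\rho_0(1-\lambda_1)\gamma_1|\phi_1||e_0|\bigr],\qquad
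\overline H=\tau\,\E_\zeta\bigl[\rho_0(1-\lambda_1)\gamma_1|\phi_1|\bigr].
\]
The definition of $\bar F$ and the bound $|\clip(t)|\le\min\{|t|,\tau\}$ give
\begin{equation}\label{eq:feedback}
\bar F(u)=M(u-u^*)+\cB\cH_\tau(x),\qquad
|\cH_\tau(x)|\le L|x|,\qquad|\cH_\tau(x)|\le\overline H .
\end{equation}
Being block triangular with Hurwitz diagonal blocks, $M$ is Hurwitz. Let
$Q,P_A\succ0$ solve $M^\top Q+QM=-I$ and $A^\top P_A+P_AA=I$, and define
\[
K=|QMu^*|+\|Q\cB\|\,\overline H,\qquad
\overline L=\gamma_{\max}\phi_{\max}^2\,\xi^\top(I-P\Gamma)^{-1}\mathbf 1 .
\]

\begin{theorem}[Constrained TDRC($\lambda$)-Huber; \citealp{jin2026}]\label{thm:huber}
Let $\tau<\infty$ and let $A$ be positive stable. Assume one of the conditions
\begin{enumerate}
\item[\textup{(i)}] $L\int_0^\infty\|\cC e^{Mt}\cB\|\,dt<1$;
\item[\textup{(ii)}]
$\beta>2\overline L\,\lmax(P_A)\sqrt{\kappa(P_A)}\,\|A\|-\lmin(C)$.
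\end{enumerate}
Let $R>\max\{|u^*|,\,2K\sqrt{\kappa(Q)}\}$. Then, for every initial
condition, \eqref{eq:conclusion} holds for some $T_k\to\infty$.
\end{theorem}

\subsection{A Norm Adapted to the Small-Gain Condition}

Under (i), dominated convergence provides $\sigma>0$ so small that
$M_\sigma=M+\sigma I$ is Hurwitz and
\begin{equation}\label{eq:gain}
L\int_0^\infty\|\cC e^{M_\sigma t}\cB\|\,dt\le1 .
\end{equation}
Define
\[
N(v)=\int_0^\infty|\cC e^{M_\sigma t}v|\,dt,\qquad v\in\mathbb R^{2d}.
\]

\begin{lemma}[Small-gain norm]\label{lem:norm}
Under \textup{(i)}, $N$ is a norm and $V_0(u)=N(u-u^*)^2$ is continuously
differentiable. For every $\tau\in(0,\infty]$,
$\ip{\nabla V_0}{\bar F}\le-2\sigma V_0$ on $\mathbb R^{2d}$.
\end{lemma}

So $V_0$ satisfies (V1) and (V2), and adding a convex penalty will secure
(V3). Appendix~\ref{app:huber} proves the lemma and the theorem.

\paragraph{Remark (large $\beta$ without clipping).}
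Condition (ii) implies (i). For $\tau=\infty$, Lemma~\ref{lem:norm} then gives
$N(e^{Gt}v)\le e^{-\sigma t}N(v)$, so $G$ is Hurwitz and
Theorem~\ref{thm:linear} applies. This is the large-$\beta$ corollary of
\citet{jin2026} for linear TDRC($\lambda$).

\section{Conclusions}\label{sec:concl}

Both convergence theorems follow from one discrete-time criterion. Convexity
handles the projection and removes the need for second moments of the traces,
and truncation reduces the averaging to a finite chain. The two algorithms
differ only in the choice of $V$. The same proof applies to any recursion
projected onto a ball that has the properties in Lemma~\ref{lem:average} and
admits such a function.

\appendix

\section{Proofs Common to Both Algorithms}

The letter $c$ denotes finite constants that may change from line to line.
They do not depend on the time indices or on $\ell$, $J$ or $u\in B(R)$.

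\subsection{Proof of the Truncation Lemma}\label{app:trace}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
For $k\le n$ let $w_{k,n}=\prod_{j=k+1}^n\gamma_j\rho_{j-1}$. Conditioning one
step at a time gives
\[
\E[w_{k,n}\mid\mathcal F_k]=\bigl((P\Gamma)^{n-k}\mathbf 1\bigr)(S_k)\le p_{n-k},
\qquad p_j:=\max_s\bigl((P\Gamma)^j\mathbf 1\bigr)(s).
\]
By Perron--Frobenius, the spectral radius of the substochastic matrix
$P\Gamma$ is an eigenvalue. It is therefore less than $1$, and
$\sum_jp_j<\infty$. Any two solutions $e,e'$ of \eqref{eq:trace} along the
same path of $X$ satisfy
\begin{equation}\label{eq:forget}
|e_n|\le w_{k,n}|e_k|+\phi_{\max}\sum_{j=k+1}^nw_{j,n},\qquad
|e_n-e'_n|\le c\,w_{k,n}|e_k-e'_k| .
\end{equation}
The first bound uses $0\le\lambda_j\le1$. For the second, iterate
Assumption~\ref{as:model}(iii) in $|\cdot|_*$ and change norms at the end.
Whenever $\E|e_0|<\infty$, the first bound gives $\sup_k\E|e_k|<\infty$. The
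second, with $k=n-\ell$ and $e'_k=0$, then gives
\begin{equation}\label{eq:trunc}
\E|e_n-e_n^\ell|\le c\,p_\ell\qquad(n\ge\ell).
\end{equation}

To construct $\zeta$, let $(X_n)_{n\in\mathbb Z}$ be stationary. By
\eqref{eq:forget}, $\E|e_n^{\ell+1}-e_n^\ell|\le c\,p_\ell$, so $e_n^\ell$
converges almost surely and in mean as $\ell\to\infty$. The limit is a
stationary function of the past of $X$, and it solves \eqref{eq:trace} because
$e\mapsto\lambda(y,e)e$ is continuous. Its joint law with $X_n$ is thus an
invariant law $\zeta$. The first bound in \eqref{eq:forget} gives
$\E|e_0^\ell|\le\phi_{\max}\sum_{j\ge0}\xi^\top(P\Gamma)^j\mathbf 1$, which
proves \eqref{eq:moment}.

Under any invariant law, $X$ is stationary, so the law of $(X_n,e_n^n)$ tends
to $\zeta$. Also $|e_n-e_n^n|\le c\,w_{0,n}|e_0|\to0$ in probability. Hence
that law equals $\zeta$.
\end{proof}

\subsection{Proof of the Averaging Lemma}\label{app:average}

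\begin{proof}[Proof of Lemma~\ref{lem:average}]
The bound and the Lipschitz property hold with
$\Lambda_n=c(1+|R_{n+1}|)(1+|e_n|)$. For $n\ge\ell$, replacing $e_n$ by
$e_n^\ell$ changes $\Lambda_n$ by at most $c\,p_\ell$ in $L^1$, by
\eqref{eq:trunc} and conditioning on $\mathcal F_n$. The resulting sequence is
bounded in $L^2$, and the finitely many $\Lambda_n$ with $n<\ell$ are
integrable. Since $p_\ell\to0$, the sequence $\Lambda_n$ is uniformly
integrable.

Next we truncate the trace inside $F_n$. Fix $y$ and write
$\lambda=\lambda(y,e)$ and $\lambda'=\lambda(y,e')$. The identity
$(\lambda-\lambda')e'=\lambda(e'-e)+(\lambda e-\lambda'e')$ shows that
$|\lambda-\lambda'||e'|\le c|e-e'|$. Hence, for $|x|\le R$,
\[
\bigl|(1-\lambda)\clip(e^\top x)-(1-\lambda')\clip(e'^\top x)\bigr|
\le R|e-e'|+R|\lambda-\lambda'||e'|\le c|e-e'| .
\]
Let $F_n^\ell$ be $F_n$ with $e_n$ replaced by $e_n^\ell$, including in
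$\lambda_{n+1}=\lambda(y_{n+1},e_n)$. The other terms of $F_n$ are affine in
$e_n$, so
\begin{equation}\label{eq:Ftrunc}
\E\sup_{B(R)}|F_n-F_n^\ell|
\le c\,\E\bigl[(1+|R_{n+1}|)\,|e_n-e_n^\ell|\bigr]\le c\,p_\ell
\qquad(n\ge\ell).
\end{equation}
This holds both from the given initial condition and under $\zeta$.

Separating the reward from its mean, write $F_n^\ell(u)=h(u,Z_n)+\Delta_n$, where
\[
Z_n=(X_{n-\ell},\dots,X_{n+1}),\qquad
\Delta_n=\rho_n\bigl(R_{n+1}-r(S_n,S_{n+1})\bigr)
\begin{pmatrix}\eta e_n^\ell\\e_n^\ell\end{pmatrix}.
\]
For fixed $\ell$, the word $Z_n$ takes finitely many values $z$, each
$h(\cdot,z)$ is bounded on $B(R)$, and the $\Delta_n$ are martingale
differences bounded in $L^2$. Let $\pi(z)$ be the stationary probability of
$z$. By \eqref{eq:Ftrunc} under $\zeta$, $\bar F$ is within $c\,p_\ell$ of
$\sum_z\pi(z)h(\cdot,z)$ on $B(R)$. So for $n\ge\ell$ the expectation in the
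definition of $\varepsilon_J$ is at most
\[
c\,p_\ell+\frac{c_\ell}{\sqrt J}
+c_\ell\sum_z\E\Bigl|\frac1J\sum_{i=n}^{n+J-1}\mathbf 1_{\{Z_i=z\}}-\pi(z)\Bigr|,
\]
with $c_\ell$ independent of $n$ and $J$. In a finite chain with one recurrent
class, the frequency of a word converges in mean to its stationary
probability, from every starting state. Conditioning on $X_{n-\ell}$, which
has finitely many values, shows that the last sum tends to $0$ as
$J\to\infty$, uniformly in $n$. Thus $\limsup_J\varepsilon_J\le c\,p_\ell$ for
every $\ell$.
\end{proof}

\subsection{Proof of the Convergence Criterion}\label{app:criterion}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Since $\Pi$ is nonexpansive, $|U_{n+1}-U_n|\le\alpha_n\Lambda_n$, which tends
to $0$ in mean. We use twice the following consequence of uniform
integrability:
\begin{equation}\label{eq:ui}
\E[\Lambda_n|Y_n|]\to0\quad\text{if the $Y_n$ are uniformly bounded and
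$Y_n\to0$ in probability.}
\end{equation}

\emph{One step.} Projection onto the ball is a rescaling, so
$U_{n+1}-U_n=\alpha_nF_n(U_n)-t_nU_{n+1}$, where $t_n\ge0$, and $t_n=0$ unless
$|U_{n+1}|=R$. Convexity and (V3) give
\begin{equation}\label{eq:onestep}
V(U_{n+1})-V(U_n)\le\ip{\nabla V(U_{n+1})}{U_{n+1}-U_n}
\le\alpha_n\ip{\nabla V(U_{n+1})}{F_n(U_n)} .
\end{equation}

\emph{A block of steps.} Fix $J$, and let $g=\max_{B(R)}|\nabla V|$ and
$v_n=\E V(U_n)$. For $i=n+j$ with $0\le j<J$,
\begin{multline*}
\Bigl|\frac{\alpha_i}{\alpha_n}\ip{\nabla V(U_{i+1})}{F_i(U_i)}
-\ip{\nabla V(U_n)}{F_i(U_n)}\Bigr|\\
\le\Lambda_i\Bigl(\Bigl|\frac{\alpha_i}{\alpha_n}\nabla V(U_{i+1})-\nabla V(U_n)\Bigr|
+g|U_i-U_n|\Bigr).
\end{multline*}
As $n\to\infty$, the mean of the right side tends to $0$ by \eqref{eq:ui},
because $\alpha_i/\alpha_n\to1$ and $\nabla V$ is uniformly continuous on
$B(R)$. Summing \eqref{eq:onestep} over the block, and then using
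Lemma~\ref{lem:average} and (V2), we obtain
\[
v_{n+J}-v_n
\le\alpha_n\Bigl(\E\Bigl\langle\nabla V(U_n),\sum_{i=n}^{n+J-1}F_i(U_n)\Bigr\rangle+o(1)\Bigr)
\le J\alpha_n\bigl(-av_n+g\varepsilon_J+o(1)\bigr).
\]
Fix $t>g\varepsilon_J/a$. For all large $n$ we have $aJ\alpha_n<1$ and
\[
v_{n+J}-t\le(1-aJ\alpha_n)(v_n-t).
\]
Assumption~\ref{as:step} implies that $\sum\alpha_n$ diverges along each
residue class modulo $J$. Iterating along each class gives
$\limsup_nv_n\le t$. Since $\varepsilon_J\to0$, we get $v_n\to0$. By (V1), the
distance $D_n=|U_n-u^*|$ satisfies $\E D_n^2\to0$.

\emph{Growing windows.} The $D_n$ are uniformly bounded, so by \eqref{eq:ui},
\[
\chi_k:=\frac1{k+1}+\sup_{n\ge k}\E[\Lambda_n(D_n+D_{n+1})]\longrightarrow0 .
\]
Summing the inequalities $D_{n+1}^2-D_n^2\le\alpha_n\Lambda_n(D_n+D_{n+1})$,
whose right sides are nonnegative, gives
\[
\E\max_{k\le i\le m(k,T)}D_i^2\le\E D_k^2+T\chi_k .
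\]
Take $T_k=\chi_k^{-1/2}$.
\end{proof}

\section{Proofs for Linear TDRC($\lambda$)}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:hurwitz}]
By \eqref{eq:trace}, stationarity and $\E[\rho_0\mid\mathcal F_0]=1$,
\[
\E_\zeta[\lambda_1\gamma_1\rho_0e_0\phi_1^\top]
=\E_\zeta[(e_1-\phi_1)\phi_1^\top]=\E_\zeta[\rho_0e_0\phi_0^\top]-C .
\]
Hence $\E_\zeta[\rho_0(1-\lambda_1)\gamma_1e_0\phi_1^\top]=C-A$. Transposing
gives $\cH_\infty(x)=(C-A^\top)x$, so $\bar F(u)=G(u-u^*)$.

Under \eqref{eq:spectral}, both $C^{-1}(\eta C+H)$ and
$(AA^\top)^{-1}(AA^\top+\beta H)$ have positive eigenvalues. For $S\succ0$ and
symmetric $T$, the matrix $S^{-1}T$ is similar to $S^{-1/2}TS^{-1/2}$.
Therefore $\eta C+H\succ0$ and $AA^\top+\beta H\succ0$.

Let $(x,\theta)$ be a complex eigenvector of $G$ with eigenvalue $s$. The
first block row, and $\eta$ times the second minus the first, read
\[
sx+\eta(C+\beta I)x+\eta A\theta=0,\qquad
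\eta s\theta=sx+\eta(A^\top+\beta I)x .
\]
As $A$ is nonsingular, $x\ne0$, and we may take $|x|=1$. Multiply the first
equation by $s\bar x^\top$ and substitute the second. With
$\nu=\operatorname{Im}(\bar x^\top Ax)$, the result is
\begin{equation}\label{eq:quadratic}
(s+\mathrm i\nu)(s+\eta\beta)+ps+q=0,
\end{equation}
where $p=\bar x^\top(\eta C+H)x>0$ and
$q=\eta\,\bar x^\top(AA^\top+\beta H)x>0$. Multiply by $\bar s+\eta\beta$ and
take real parts:
\[
\bigl(|s+\eta\beta|^2+p\eta\beta+q\bigr)\operatorname{Re}s+p|s|^2+q\eta\beta=0 .
\]
Here $s\neq0$, since otherwise the real part of \eqref{eq:quadratic} would
give $q=0$. Hence $\operatorname{Re}s<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $V(u)=(u-u^*)^\top P_G(u-u^*)$. Then
$\ip{\nabla V(u)}{\bar F(u)}=-|u-u^*|^2$, so (V1) and (V2) hold for small
$a>0$. For $|u|=R$,
\[
\ip{\nabla V(u)}{u}\ge2R\bigl(\lmin(P_G)R-|P_Gu^*|\bigr)>0 .
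\]
This is (V3), and Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Proofs for TDRC($\lambda$)-Huber}\label{app:huber}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $v=(x,\vartheta)\ne0$. The analytic function
$t\mapsto\cC e^{M_\sigma t}v$ has value $x$ at $t=0$. If $x=0$, its derivative
there is $-\eta A\vartheta\ne0$. So its zeros are isolated, and the seminorm
$N$ is a norm. It also follows that, for almost every $t$, the integrand of
$N$ is continuously differentiable near $v$. Its Lipschitz constant
$\|\cC e^{M_\sigma t}\|$ is integrable. By dominated convergence, $N$ is
continuously differentiable away from $0$, with bounded gradient. Hence $N^2$
is continuously differentiable everywhere, with gradient $0$ at $0$.

Now let $v=u-u^*\ne0$, so that $\cC v=x$. Differentiating
$N(e^{M_\sigma s}v)=\int_s^\infty|\cC e^{M_\sigma t}v|\,dt$ at $s=0$ gives
$\ip{\nabla N(v)}{M_\sigma v}=-|x|$. As for any differentiable norm,
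$\ip{\nabla N(v)}{v}=N(v)$ and $\ip{\nabla N(v)}{w}\le N(w)$ for all $w$. By
\eqref{eq:feedback} and \eqref{eq:gain}, $N(\cB\cH_\tau(x))\le|x|$. Therefore
\[
\ip{\nabla N(v)}{\bar F(u)}
=\ip{\nabla N(v)}{M_\sigma v-\sigma v+\cB\cH_\tau(x)}
\le-|x|-\sigma N(v)+|x|=-\sigma N(v).
\]
Multiplying by $2N(v)$ gives the claim. At $u=u^*$ both sides vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:huber}]
Assume (i). With $W_+=\max\{W,0\}$ and $\mu>0$ to be chosen, let
\[
W(u)=u^\top Qu-4K^2\lmax(Q),\qquad V=V_0+\mu W_+^2 .
\]
This $V$ is convex and continuously differentiable, and it satisfies (V1)
because $N$ is a norm. By \eqref{eq:feedback} and the definitions of $Q$ and $K$,
\[
\ip{\nabla W(u)}{\bar F(u)}\le-|u|^2+2K|u|\le-\tfrac12\bigl(|u|^2-4K^2\bigr)
\le-\frac{W(u)}{2\lmax(Q)} .
\]
Multiplying by $2W_+$ gives $\ip{\nabla(W_+^2)}{\bar F}\le-W_+^2/\lmax(Q)$.
With Lemma~\ref{lem:norm}, this proves (V2) for every $\mu$. On the sphere
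$|u|=R$, the hypothesis $R>2K\sqrt{\kappa(Q)}$ gives $W(u)>0$, so
\[
\ip{\nabla(W_+^2)(u)}{u}=4W(u)\,u^\top Qu>0 .
\]
The sphere is compact, so (V3) holds for large $\mu$, and
Lemma~\ref{lem:criterion} applies.

Finally we show that (ii) implies (i), as in \citet{jin2026}. From
$\E[\rho_0\mid\mathcal F_0]=1$ and \eqref{eq:moment},
$L\le\gamma_{\max}\phi_{\max}\E_\zeta|e_0|\le\overline L$. Along
$z(t)=e^{-At}z(0)$, the form $z^\top P_Az$ has derivative
$-|z|^2\le-z^\top P_Az/\lmax(P_A)$, so
$\|e^{-At}\|\le\sqrt{\kappa(P_A)}\,e^{-t/(2\lmax(P_A))}$. Since $M$ is block
triangular,
\[
\cC e^{Mt}\cB=\eta\int_0^te^{-\eta(C+\beta I)(t-s)}Ae^{-As}\,ds .
\]
Integrating the norm of this convolution yields
\[
L\int_0^\infty\|\cC e^{Mt}\cB\|\,dt
\le\frac{2\overline L\,\lmax(P_A)\sqrt{\kappa(P_A)}\,\|A\|}{\lmin(C)+\beta},
\]
which is less than $1$ under (ii).
\end{proof}

\end{document}
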